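\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{condition}{Condition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\pto}{\xrightarrow{p}}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\bDR}{\widehat\beta_{\rm DR}}

\begin{document}

\title{A short proof of doubly robust asymptotic normality for generalized linear regression with completely missing covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
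\maketitle

\begin{abstract}
A cohort study may lack a covariate that a related study has recorded. \citet{zd} proposed a doubly robust estimator for generalized linear regression in this situation. Their main theorem gives its first-order expansion and asymptotic normality when one of two parametric working models is correct. We give a short, self-contained proof. The increment of each summand of the estimating equation is written exactly as a slope matrix times the parameter error. One uniform law of large numbers for these slopes gives both consistency and an exact error formula, from which the expansion is read off. We assume sub-population shift, a compact parameter set with a unique nonsingular interior root, and root-$n$ nuisance estimators, which must be asymptotically linear for the normal limit. The summands must be continuous. At the limiting parameter only, they must be differentiable and square integrable, with integrably bounded difference quotients. We state these conditions ourselves because the supplement containing the original ones was not available to us. We also derive semiparametric efficiency when both working models are correct.
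\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Biobanks and health surveys are often used to answer questions that were not foreseen when the data were collected. A regression of interest may then involve a covariate that was measured on nobody in the cohort. If a second study has measured it, together with the outcome and the other covariates, the regression can still be estimated under an assumption that links the two populations.

We consider the estimator that \citet{zd} proposed for this problem of \emph{completely missing covariates}, called DRTL-CMC. It solves a generalized linear estimating equation that combines importance weighting with imputation. Their main result, Theorem~3, expands the estimation error into a source average, a target average and two nuisance terms, and deduces asymptotic normality. One of the two working models may be wrong. Our purpose is to prove this theorem with as little machinery as possible.

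The construction belongs to the family of augmented estimating equations \citep{rrz,br}. \citet{liu} used it for transfer learning with missing outcomes. \citet{zwb} and \citet{zwa} treated linear regression with completely missing binary and general covariates, respectively. The efficiency bound for general moment conditions with an auxiliary sample is due to \citet{cht}.

The shortest general route to such an expansion that we know is the theory of two-step estimators \citep[Theorems~2.6 and~6.1]{nm}. It proves consistency from a uniform law for the estimating function. It then stacks the nuisance equations, applies the mean value theorem row by row, proves a second uniform law for the Jacobian, and inverts a block matrix. Other treatments replace the second stage by a Donsker argument or by bounds on second derivatives \citep[Theorems~5.21 and~5.41]{vdv}. Fixed-point arguments describe a root near the truth \citep{yj,kuch}, but need a further step to exclude distant roots. The convexity method of \citet{hp} does not apply directly, because the augmentation enters with a negative sign and the sample criterion need not be concave.

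We replace the Jacobian by a slope matrix that is defined and continuous on the whole parameter set. The linearization is then an identity at every parameter value, and a single limit theorem serves for both consistency and the expansion. Under the conditions in Section~\ref{sec:conditions}, our contributions are as follows:
\begin{itemize}
\item We prove the consistency theorem and the main theorem of \citet{zd} together, in Appendices~\ref{app:dr} and~\ref{app:main}. The probabilistic inputs are dominated convergence and the ordinary law of large numbers and central limit theorem. There is no mean value theorem, second derivative, maximal inequality, stacked system or separate proof of the rate.
\item We show that the exponential density-ratio model needs no moment condition away from its limiting parameter, provided the commonly observed variables have finite second moments and the fitted parameter converges at the root-$n$ rate.
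\item When both working models are correct, we obtain the efficiency theorem from one exact formula for a perturbed target moment and the standard convolution theorem.
\end{itemize}

The ingredients are classical, and the simplification lies in how they are combined. The slope matrix is Carath\'eodory's form of the derivative \citep{kuhn,ad}. Dividing a remainder by the parameter error before averaging is a device of \citet{pollard}, who uses it locally. The uniform law, which we reprove, is that of \citet{jennrich}.

\citet{zd} place their regularity conditions and proofs in a supplement that was not available to us, so we cannot compare with either line by line. We prove their conclusions for the same estimator, with a general link and either working model misspecified, under conditions stated in full below. Our smoothness condition is weaker than the dominated-derivative condition of the two-step theory. Our conditions on the parameter set and the nuisance estimators have the same form as those of \citet[Assumptions~1 and~3]{zwa} for the linear case.

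%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Methodology}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Problem Statement and Identification Assumption}

Let $Y$ be an outcome, and let $X$ and $Z$ be covariate vectors, where $Z$ includes an intercept. Put $U=(Y,Z^\top)^\top$ and $A=(X^\top,Z^\top)^\top\in\R^d$. We have $n$ i.i.d.\ copies of $(U,X)$ from a source population, $s=1$, and an independent sample of $N$ i.i.d.\ copies of $U$ from a target population, $s=0$. Write $\E_s$ for the expectation in population $s$ and $\hE_s$ for the average over sample $s$. Dimensions are fixed, $n/(n+N)\to\rho\in(0,1)$, and $\|\cdot\|$ is the Euclidean or operator norm.

The \emph{sub-population shift assumption} of \citet{zwa} is
\begin{equation}\label{eq:shift}
p_s(u,x)=p_s(u)\,p(x\mid u),\qquad s=0,1.
\end{equation}
As in \citet{zd}, it is taken to include the requirement that the density ratio $w(u)=p_0(u)/p_1(u)$ exists and is bounded. For a known inverse link $g$, define
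\[
\varphi(U,X;\beta)=A\{Y-g(A^\top\beta)\},\qquad \Psi_0(\beta)=\E_0\,\varphi(U,X;\beta).
\]
The parameter of interest $\beta_0$ is the zero of $\Psi_0$. The regression model itself need not be correct.

\subsection{The Doubly Robust Estimating Equation}

Let $\omega(u;\eta)$ and $q(x\mid u;\gamma)$ be parametric working models for $w(u)$ and $p(x\mid u)$. The imputed score is
\[
m(u;\beta,\gamma)=\int\varphi(u,x;\beta)\,q(x\mid u;\gamma)\,dx,
\]
where the integral is assumed to converge absolutely and is a sum for discrete $X$. Collect the parameters as $\nu=(\eta,\gamma)$ and $\theta=(\beta,\nu)$. The target and source summands are
\begin{equation}\label{eq:summands}
f_0(\theta)=m(U;\beta,\gamma),\qquad
f_1(\theta)=\omega(U;\eta)\{\varphi(U,X;\beta)-m(U;\beta,\gamma)\}.
\end{equation}
They define the population and sample estimating functions
\begin{equation}\label{eq:Psi}
\Psi(\theta)=\E_0f_0(\theta)+\E_1f_1(\theta),\qquad
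\widehat\Psi(\theta)=\hE_0f_0(\theta)+\hE_1f_1(\theta).
\end{equation}
We use the familiar double robustness identity at every $\beta$, not only at $\beta_0$. In this form it also identifies the Jacobian and shows which nuisance terms vanish.

\begin{theorem}[Double robustness]\label{thm:dr}
Assume \eqref{eq:shift}, and suppose the expectations defining $\Psi_0(\beta)$ and $\Psi(\theta)$ are finite. Then
\begin{equation}\label{eq:product}
\Psi(\theta)-\Psi_0(\beta)=\E_1\{(\omega-w)(\varphi-m)\}.
\end{equation}
In particular, $\Psi(\theta)=\Psi_0(\beta)$ if $\omega(\cdot\,;\eta)=w$ or if $q(\cdot\mid\cdot\,;\gamma)=p(\cdot\mid\cdot)$.
\end{theorem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Practical Estimation}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Working Models}

Our theorems allow any parametric working models. For the density ratio, \citet{zd} use
\begin{equation}\label{eq:exp}
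\omega(u;\eta)=e^{\eta^\top u},\qquad
\widehat\eta=\arg\min_\eta\big\{\hE_1e^{\eta^\top U}-\hE_0(\eta^\top U)\big\}.
\end{equation}
They leave the choice of $q$ and $\widehat\gamma$ open. One option is the Gaussian model $N(\Lambda^\top u,\Sigma)$, with $\gamma$ listing the free entries of $(\Lambda,\Sigma)$.

Let $\bar\nu=(\bar\eta,\bar\gamma)$ be the probability limit of $\widehat\nu=(\widehat\eta,\widehat\gamma)$, and put $\theta_0=(\beta_0,\bar\nu)$ and $\bar\omega=\omega(U;\bar\eta)$. We call the density-ratio model \emph{correct} if $\omega(\cdot\,;\bar\eta)=w$. We call the conditional-covariate model \emph{correct} if $q(\cdot\mid\cdot\,;\bar\gamma)=p(\cdot\mid\cdot)$. Thus a correctly specified model is understood to be fitted consistently. Proposition~\ref{prop:models}(b) checks this for \eqref{eq:exp}.

\subsection{Sample Estimating Equation}

The DRTL-CMC estimator $\bDR$ solves $\widehat\Psi(\beta,\widehat\nu)=0$ over a parameter set $\cB$. We also allow approximate solutions. Our results apply to any choice of $\bDR\in\cB$ whose residual $\widehat\Psi(\bDR,\widehat\nu)$ has the stated order.

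%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Theoretical Properties}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Regularity Conditions}\label{sec:conditions}

Let $\cN$ be a closed ball of arbitrarily small positive radius around $\bar\nu$, and put $\Theta=\cB\times\cN$.

\begin{condition}[Identification]\label{c:id}
The set $\cB$ is compact and has $\beta_0$ in its interior. The function $\Psi_0$ is finite on $\cB$ and vanishes there only at $\beta_0$, where it has a nonsingular derivative $-H$.
\end{condition}

\begin{condition}[Smoothness at one point]\label{c:smooth}
For $s=0,1$, the map $\theta\mapsto f_s(\theta)$ is almost surely continuous on $\Theta$ and differentiable at $\theta_0$. Moreover, $\E_s\|f_s(\theta_0)\|^2<\infty$, and there is a random variable $L_s$ with $\E_sL_s<\infty$ such that
\begin{equation}\label{eq:calm}
\|f_s(\theta)-f_s(\theta_0)\|\le L_s\|\theta-\theta_0\|\qquad\text{for all }\theta\in\Theta.
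\end{equation}
\end{condition}

\begin{condition}[Nuisance estimators]\label{c:nuis}
There are functions $\ell_s$ of an observation from sample $s$, with mean zero and finite variance, such that $\widehat\nu-\bar\nu=\hE_0\ell_0+\hE_1\ell_1+o_p(n^{-1/2})$.
\end{condition}

The usual assumptions are that $\sup_\Theta\|f_s\|$ is integrable and that $f_s$ has an integrably dominated derivative on a ball of some radius $\delta$ around $\theta_0$. They imply \eqref{eq:calm}: use the derivative bound inside the ball and $2\sup_\Theta\|f_s\|/\delta$ outside it. Condition~\ref{c:nuis} is used only for the normal limit in Theorem~\ref{thm:main}. If $\bDR$ is already known to be consistent, $\cB$ may be any small closed ball around $\beta_0$.

\subsection{Consistency, Asymptotic Normality and Efficiency}

We begin with consistency.

\begin{theorem}\label{thm:cons}
Assume \eqref{eq:shift} and Conditions~\ref{c:id}--\ref{c:smooth}. Suppose that $\widehat\nu\pto\bar\nu$ and that at least one working model is correct. Then every $\bDR\in\cB$ with residual $o_p(1)$ satisfies $\bDR\pto\beta_0$. An exact solution in $\cB$ exists with probability tending to one.
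\end{theorem}

\begin{corollary}\label{cor:single}
The same conclusions hold for the importance-weighting estimator, obtained by setting $m\equiv0$, if the density-ratio model is correct. They hold for the imputation estimator, obtained by setting $\omega\equiv0$, if the conditional-covariate model is correct. In each case Condition~\ref{c:smooth} refers to the resulting summands.
\end{corollary}

To state the main theorem, put $J_0=H^{-1}$ and
\begin{equation}\label{eq:D}
D=(D_\eta,D_\gamma)=\E_0\,\partial_\nu f_0(\theta_0)+\E_1\,\partial_\nu f_1(\theta_0),
\end{equation}
where $\partial$ denotes a Jacobian matrix. When $\omega$ and $m$ are themselves differentiable, the product rule gives
\[
D_\eta=\E_1\{(\varphi-m)\,\partial_\eta\omega\},\qquad
D_\gamma=\E_0\,\partial_\gamma m-\E_1(\bar\omega\,\partial_\gamma m),
\]
with all functions evaluated at $\theta_0$. For $c\in\R^d$, define
\[
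F^s=c^\top J_0f_s(\theta_0),\qquad \xi^\top=(\xi_\eta^\top,\xi_\gamma^\top)=c^\top J_0D.
\]
Let $F_i^s$ be the value of $F^s$ at observation $i$, with the source observations listed first.

\begin{theorem}[Main theorem]\label{thm:main}
Under the assumptions of Theorem~\ref{thm:cons}, suppose that $\widehat\nu-\bar\nu=O_p(n^{-1/2})$ and that the residual of $\bDR$ is $o_p(n^{-1/2})$. Then, for every $c\in\R^d$,
\begin{equation}\label{eq:main}
\begin{split}
\sqrt n\,c^\top(\bDR-\beta_0)
={}&\frac1{\sqrt n}\sum_{i=1}^nF_i^1+\frac{\sqrt n}{N}\sum_{i=n+1}^{n+N}F_i^0\\
&+\sqrt n\,\xi_\eta^\top(\widehat\eta-\bar\eta)+\sqrt n\,\xi_\gamma^\top(\widehat\gamma-\bar\gamma)+o_p(1).
\end{split}
\end{equation}
Here $\xi_\gamma=0$ if the density-ratio model is correct, and $\xi_\eta=0$ if the conditional-covariate model is correct. If Condition~\ref{c:nuis} also holds, the left side converges in distribution to $N(0,\sigma^2)$, where
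\[
\sigma^2=\Var_1(F^1+\xi^\top\ell_1)+\frac{\rho}{1-\rho}\Var_0(F^0+\xi^\top\ell_0)<\infty.
\]
\end{theorem}

For the efficiency statement, let $\psi(U;\beta)=\E\{\varphi(U,X;\beta)\mid U\}$ and $a^{\otimes2}=aa^\top$.

\begin{theorem}\label{thm:eff}
Suppose that the assumptions for \eqref{eq:main} hold and that both working models are correct. Then $\sqrt{n+N}(\bDR-\beta_0)\dto N(0,J_0V_0J_0^\top)$, where
\[
V_0=\frac{\E_0\{\psi(U;\beta_0)^{\otimes2}\}}{1-\rho}
+\frac{\E_1[w(U)^2\{\varphi(U,X;\beta_0)-\psi(U;\beta_0)\}^{\otimes2}]}{\rho}.
\]
This covariance is the semiparametric efficiency bound in the model \eqref{eq:shift}, with no parametric restriction on $w$ or $p(x\mid u)$, and $\bDR$ is efficient.
\end{theorem}

\subsection{Conditions for the Standard Working Models}

The next result is not needed for the theorems above. It reduces Conditions~\ref{c:smooth} and~\ref{c:nuis} to moment conditions for the models used in practice.

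\begin{proposition}\label{prop:models}
Let $\omega(u;\eta)=e^{\eta^\top u}$ and $\E_1\|U\|^2<\infty$.
\begin{enumerate}
\item[(a)] If $\widehat\eta-\bar\eta=O_p(n^{-1/2})$, then Theorems~\ref{thm:cons}--\ref{thm:eff} remain true when \eqref{eq:calm} is required only at $\eta=\bar\eta$.
\item[(b)] Suppose that $\bar\eta$ solves $\E_1(\bar\omega U)=\E_0U$, that $\E_1(UU^\top)$ is nonsingular, and that $\E_0\|U\|^2+\E_1\|\bar\omega U\|^2<\infty$. Then the estimator in \eqref{eq:exp} satisfies
\[
\widehat\eta-\bar\eta=\{\E_1(\bar\omega UU^\top)\}^{-1}\{\hE_0U-\hE_1(\bar\omega U)\}+o_p(n^{-1/2}).
\]
If $w=\omega(\cdot\,;\eta_0)$ for some $\eta_0$, then $\bar\eta=\eta_0$.
\item[(c)] In the setting of (b), let $\cB$ be compact, let $g$ have a bounded continuous derivative, and let $q$ be the Gaussian model fitted by maximum likelihood. Suppose that $(U,X)$ has a nonsingular second-moment matrix in the source population and that
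\[
\E_0\|U\|^4+\E_1\{(1+\bar\omega^2)(\|U\|^4+\|X\|^4)\}<\infty.
\]
Then Condition~\ref{c:smooth}, in the form allowed by (a), and Condition~\ref{c:nuis} hold.
\end{enumerate}
\end{proposition}

Part (c) covers the identity, logistic and probit links.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussion}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

A nonlinear link makes the imputed quantities depend on $\beta$. In our proof this dependence affects only the slope matrices, for which convergence at any rate is enough. The central limit theorem is applied at the single point $\theta_0$. The two misspecification cases are distinguished only in the identity \eqref{eq:product}.

The argument uses finite-dimensional working models, a compact parameter set and almost sure differentiability at $\theta_0$. It does not cover machine-learning nuisance estimators or nonsmooth scores. Monte Carlo evaluation of $m$ is covered when it leaves a residual of order $o_p(n^{-1/2})$ in the exact equation. A fixed number of draws will generally not meet this requirement.

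\appendix
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proofs}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We work on the event $\widehat\nu\in\cN$, whose probability tends to one. Statements about a selected root may be read in outer probability.

\subsection{Proof of Theorem~\ref{thm:dr}}\label{app:dr}

By \eqref{eq:shift}, the target law of $(U,X)$ has density $w(U)$ with respect to the source law. Hence
\[
\Psi(\theta)-\Psi_0(\beta)=\E_1\{\omega(\varphi-m)\}-\E_0(\varphi-m)=\E_1\{(\omega-w)(\varphi-m)\}.
\]
The last integrand is zero if $\omega=w$, and has conditional mean zero given $U$ if $q=p$. \qed

\subsection{Proof of Consistency and of the Main Theorem}\label{app:main}

The following lemma does not use the particular form \eqref{eq:summands}, and the parameter $\nu$ may be absent.

\begin{lemma}[Exact linearization]\label{lem:lin}
Let $f_0,f_1$ be $\R^d$-valued functions satisfying Condition~\ref{c:smooth}, and define $\Psi,\widehat\Psi,D$ by \eqref{eq:Psi} and \eqref{eq:D}. Suppose that Condition~\ref{c:id} holds with $\Psi(\cdot,\bar\nu)$ in place of $\Psi_0$. Then $\Psi$ has derivative $(-H,D)$ at $\theta_0$.

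If $\widehat\nu\pto\bar\nu$, $\widehat\beta\in\cB$ and $r=\widehat\Psi(\widehat\beta,\widehat\nu)=o_p(1)$, then $\widehat\beta\pto\beta_0$. Moreover, there are matrices $\widehat H\pto H$ and $\widehat D\pto D$ such that, with probability tending to one,
\begin{equation}\label{eq:exact}
\widehat\beta-\beta_0=\widehat H^{-1}\big\{\widehat\Psi(\theta_0)+\widehat D(\widehat\nu-\bar\nu)-r\big\}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: slopes.} Write $h=\theta-\theta_0$, and let $\dot f_s$ be the derivative of $f_s$ at $\theta_0$. Define $S_s(\theta_0)=\dot f_s$ and
\[
S_s(\theta)=\dot f_s+\frac{\{f_s(\theta)-f_s(\theta_0)-\dot f_sh\}\,h^\top}{\|h\|^2},\qquad h\ne0.
\]
Then $f_s(\theta)=f_s(\theta_0)+S_s(\theta)h$ for every $\theta\in\Theta$. The matrix $S_s$ is continuous away from $\theta_0$ because $f_s$ is, and continuous at $\theta_0$ by the definition of the derivative. By \eqref{eq:calm}, $\|\dot f_s\|\le L_s$ and $\|S_s\|\le3L_s$. With $S=\E_0S_0+\E_1S_1$ and $\widehat S=\hE_0S_0+\hE_1S_1$, averaging gives
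\begin{equation}\label{eq:slope}
\widehat\Psi(\theta)=\widehat\Psi(\theta_0)+\widehat S(\theta)h,\qquad
\Psi(\theta)=\Psi(\theta_0)+S(\theta)h.
\end{equation}

\emph{Step 2: the law of large numbers.} Let $\Delta_s(\delta)\le6L_s$ be the supremum of $\|S_s(\theta)-S_s(\theta')\|$ over $\theta,\theta'\in\Theta$ with $\|\theta-\theta'\|\le\delta$. Uniform continuity and dominated convergence give $\E_s\Delta_s(\delta)\to0$ as $\delta\to0$. Hence $S$ is continuous, and \eqref{eq:slope} shows that $S(\theta_0)$ is the derivative of $\Psi$ at $\theta_0$. For a finite $\delta$-net $T\subset\Theta$,
\[
\sup_\Theta\|\widehat S-S\|\le\max_T\|\widehat S-S\|+\sum_{s=0,1}(\hE_s+\E_s)\Delta_s(\delta)\ \pto\ 2\sum_{s=0,1}\E_s\Delta_s(\delta).
\]
Since $\delta$ is arbitrary, $\widehat S\to S$ uniformly in probability.

\emph{Step 3: solving the equation.} By hypothesis, $\Psi(\theta_0)=0$ and $S(\theta_0)=(-H,D)$. Also $\widehat\Psi(\theta_0)\pto0$, the vector $h$ is bounded, and $\Psi$ is uniformly continuous. Subtracting the two identities in \eqref{eq:slope} therefore gives
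\begin{equation}\label{eq:unif}
\sup_{\beta\in\cB}\|\widehat\Psi(\beta,\widehat\nu)-\Psi(\beta,\bar\nu)\|=o_p(1).
\end{equation}
Thus $\Psi(\widehat\beta,\bar\nu)=o_p(1)$. On the compact set $\cB$, the continuous function $\|\Psi(\cdot,\bar\nu)\|$ is bounded away from zero outside each neighbourhood of $\beta_0$. Hence $\widehat\beta\pto\beta_0$, and
\[
(-\widehat H,\widehat D):=\widehat S(\widehat\beta,\widehat\nu)\pto S(\theta_0)=(-H,D).
\]
At $(\widehat\beta,\widehat\nu)$, the first identity in \eqref{eq:slope} reads $r=\widehat\Psi(\theta_0)-\widehat H(\widehat\beta-\beta_0)+\widehat D(\widehat\nu-\bar\nu)$. This is \eqref{eq:exact} whenever $\widehat H$ is invertible.
\end{proof}

\begin{proof}[Proof of consistency in Theorem~\ref{thm:cons}, and of Theorem~\ref{thm:main}]
Theorem~\ref{thm:dr} gives $\Psi(\cdot,\bar\nu)=\Psi_0$. So Lemma~\ref{lem:lin} applies, and $\bDR\pto\beta_0$.

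Since $\Psi(\theta_0)=0$, the vector $\widehat\Psi(\theta_0)=\sum_s(\hE_s-\E_s)f_s(\theta_0)$ is $O_p(n^{-1/2})$. Under the assumptions of Theorem~\ref{thm:main}, formula \eqref{eq:exact} becomes
\begin{equation}\label{eq:vector}
\bDR-\beta_0=J_0\{\widehat\Psi(\theta_0)+D(\widehat\nu-\bar\nu)\}+o_p(n^{-1/2}).
\end{equation}
Multiplying by $\sqrt n\,c^\top$ gives \eqref{eq:main}.

If the density-ratio model is correct, Theorem~\ref{thm:dr} shows that $\Psi(\beta_0,\bar\eta,\gamma)$ is constant in $\gamma$, so $D_\gamma=0$. If the conditional-covariate model is correct, $\Psi(\beta_0,\eta,\bar\gamma)$ is constant in $\eta$, so $D_\eta=0$.

Under Condition~\ref{c:nuis}, the right side of \eqref{eq:main} equals
\[
\sqrt n\sum_{s=0,1}(\hE_s-\E_s)(F^s+\xi^\top\ell_s)+o_p(1).
\]
The two samples are independent and $n/N\to\rho/(1-\rho)$. The central limit theorem gives the limit $N(0,\sigma^2)$.
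\end{proof}

This completes the proof of the main theorem. The remaining subsections prove the supplementary statements.

\subsection{Existence of a Solution and Proof of Corollary~\ref{cor:single}}

We use a fixed-point argument in the manner of \citet{as}. Brouwer's theorem states that a continuous map of a closed Euclidean ball into itself has a fixed point.

\begin{lemma}\label{lem:exist}
Under Condition~\ref{c:id}, there is $\varepsilon>0$ such that every continuous $G:\cB\to\R^d$ with $\sup_\cB\|G-\Psi_0\|\le\varepsilon$ has a zero in $\cB$.
\end{lemma}

\begin{proof}
Choose $\delta>0$ such that $\|v\|\le\delta$ implies both $\beta_0+v\in\cB$ and $\|v+J_0\Psi_0(\beta_0+v)\|\le\delta/2$. Take $\varepsilon=\delta/(2\|J_0\|)$. Then $v\mapsto v+J_0G(\beta_0+v)$ maps the ball $\|v\|\le\delta$ into itself. A fixed point gives a zero of $G$.
\end{proof}

The bound \eqref{eq:unif} does not involve $\widehat\beta$. Together with Lemma~\ref{lem:exist}, it proves the existence claim in Theorem~\ref{thm:cons}. The identity \eqref{eq:product} holds for arbitrary functions $\omega$ and $m$ of $U$ for which the expectations are finite. Its right side vanishes for $(\omega,m)=(w,0)$ and for $(\omega,m)=(0,\psi)$. The same proof therefore gives Corollary~\ref{cor:single}. \qed

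\subsection{Proof of Theorem~\ref{thm:eff}}

Set $\nu=\bar\nu$ throughout, so that $f_0(\beta)=\psi$ and $f_1(\beta)=w(\varphi-\psi)$. Both have mean zero at $\beta_0$, and $D=0$. Put $M=n+N$. On pairs of square-integrable mean-zero functions $b=(b_0(U),b_1(U,X))$, use the inner product
\[
\langle a,b\rangle=(1-\rho)\E_0(a_0b_0)+\rho\,\E_1(a_1b_1).
\]
Define
\[
\kappa=(\kappa_0,\kappa_1)=\Big(\frac{J_0f_0(\beta_0)}{1-\rho},\ \frac{J_0f_1(\beta_0)}{\rho}\Big),
\qquad\text{so that}\qquad\langle\kappa,\kappa^\top\rangle=J_0V_0J_0^\top.
\]
For such a pair $b$, let $\mathbb G_Mb=M^{-1/2}(N\hE_0b_0+n\hE_1b_1)$. Equation \eqref{eq:vector} says that $\sqrt M(\bDR-\beta_0)=\mathbb G_M\kappa+o_p(1)$, which gives the normal limit.

\emph{The derivative of the parameter.} Take a bounded pair $b$. For small $t$, multiply the density of an observation from sample $s$ by $1+tb_s$. With $\bar b_1=\E(b_1\mid U)$, the new conditional density and density ratio are
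\[
p(x\mid u)\frac{1+tb_1}{1+t\bar b_1}\qquad\text{and}\qquad w\,\frac{1+tb_0}{1+t\bar b_1}.
\]
Giving the target this conditional density produces a submodel of \eqref{eq:shift}. Split $\varphi=\psi+(\varphi-\psi)$ and use $\E(\varphi-\psi\mid U)=0$. The perturbed target moment is then exactly
\begin{align*}
\Psi^{(t)}(\beta)
&=\E_0\{(1+tb_0)f_0(\beta)\}+\E_1\Big\{\frac{(1+tb_0)(1+tb_1)}{1+t\bar b_1}f_1(\beta)\Big\}
=\Psi_0(\beta)+tK(t,\beta),\\
K(t,\beta)&=\E_0\{b_0f_0(\beta)\}+\E_1\Big\{\frac{1+tb_0}{1+t\bar b_1}\,b_1f_1(\beta)\Big\}.
\end{align*}
By Condition~\ref{c:smooth} and dominated convergence, $K$ is bounded and jointly continuous for small $t$ and $\beta\in\cB$. Lemma~\ref{lem:exist} gives a zero $\beta_t\in\cB$ of $\Psi^{(t)}$. Any such zero tends to $\beta_0$ as $t\to0$, since $\Psi_0(\beta_t)\to0$. By \eqref{eq:slope}, $\Psi_0(\beta_t)=-H_t(\beta_t-\beta_0)$ for matrices $H_t\to H$. Therefore
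\begin{equation}\label{eq:path}
(\beta_t-\beta_0)/t=H_t^{-1}K(t,\beta_t)\longrightarrow J_0K(0,\beta_0)=\langle\kappa,b\rangle.
\end{equation}

\emph{The bound and its attainment.} Take $t=M^{-1/2}$. Expanding $\log(1+tb_s)$ shows that the log likelihood ratio is $\mathbb G_Mb-\langle b,b\rangle/2+o_p(1)$, where $\mathbb G_Mb\dto N(0,\langle b,b\rangle)$. Call an estimator $\widetilde\beta$ \emph{regular} if $\sqrt M(\widetilde\beta-\beta_t)$ has the same limit law under every such perturbation.

We use the convolution theorem \citep[Theorem~3.11.2]{vw} in the following form. Suppose that the likelihood expansion above and \eqref{eq:path} hold for all $b$ in a linear space whose closure contains the components of $\kappa$. Then the limit law of every regular estimator is $N(0,\langle\kappa,\kappa^\top\rangle)$ convolved with another probability law. Bounded pairs are dense among all square-integrable mean-zero pairs, so the theorem applies and gives the lower bound $J_0V_0J_0^\top$.

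Finally, $\mathbb G_M\kappa$ and $\mathbb G_Mb$ are jointly asymptotically normal with covariance $\langle\kappa,b\rangle$. By Le Cam's third lemma \citep[Example~6.7]{vdv}, the perturbation shifts the limit law of $\sqrt M(\bDR-\beta_0)$ by this covariance. By \eqref{eq:path}, centring at $\beta_t$ removes the shift. Hence $\bDR$ is regular and attains the bound. \qed

\subsection{Proof of Proposition~\ref{prop:models}}

(a) Define capped weights
\[
\omega^*(U;\eta)=\bar\omega\,\chi\{(\eta-\bar\eta)^\top U\},\qquad\chi(a)=e^{\min(a,1)}.
\]
The function $\chi$ is bounded by $e$ and is $e$-Lipschitz. The weights $\omega^*$ and $\omega$ have the same value and derivative at $\bar\eta$. For every $\varepsilon>0$,
\[
P\Big(\max_{i\le n}\|U_i\|>\varepsilon\sqrt n\Big)\le\varepsilon^{-2}\,\E_1\big[\|U\|^2\,1\{\|U\|>\varepsilon\sqrt n\}\big]\to0,
\]
a bound familiar from empirical likelihood \citep{owen}. So, with probability tending to one, the cap is inactive at $\widehat\eta$ for all source observations, and $\bDR$ solves the capped equation with the same residual.

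The capped source summand is $f_1(\beta,\bar\eta,\gamma)\,\chi\{(\eta-\bar\eta)^\top U\}$. It satisfies \eqref{eq:calm} on all of $\Theta$ with constant $e\{L_1+\|U\|\,\|f_1(\theta_0)\|\}$, which is integrable by the Cauchy--Schwarz inequality. Now apply Theorems~\ref{thm:cons}--\ref{thm:eff} to the working model $\omega^*$.

(b) Let $\eta$ play the role of $\beta$, with no nuisance parameter, and take $f_0=U$ and $f_1=-\omega^*(U;\eta)U$. Condition~\ref{c:smooth} holds with $L_1=e\bar\omega\|U\|^2$, again integrable by Cauchy--Schwarz. Steps~1 and~2 of Lemma~\ref{lem:lin} use only that condition. They show that the population function has the nonsingular derivative $-\E_1(\bar\omega UU^\top)$ at its zero $\bar\eta$. Thus $\bar\eta$ is the only zero in a small closed ball.

Lemma~\ref{lem:exist}, \eqref{eq:unif} and \eqref{eq:exact} now give a root $\widetilde\eta$ of the capped sample equation with the stated expansion. As in (a), the cap is inactive at $\widetilde\eta$ with probability tending to one. Then $\widetilde\eta$ is a stationary point of the criterion in \eqref{eq:exp}. That criterion is strictly convex once $\hE_1(UU^\top)$ is nonsingular, so $\widetilde\eta=\widehat\eta$ with probability tending to one.

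If $w=\omega(\cdot\,;\eta_0)$, then $\E_1(wU)=\E_0U=\E_1(\bar\omega U)$. Hence
\[
\E_1\big\{(e^{\bar\eta^\top U}-e^{\eta_0^\top U})(\bar\eta-\eta_0)^\top U\big\}=0.
\]
The integrand is positive unless $(\bar\eta-\eta_0)^\top U=0$. Nonsingularity of $\E_1(UU^\top)$ gives $\bar\eta=\eta_0$.

(c) The Gaussian estimator $\widehat\gamma$ is a smooth function of the sample second moments of $(U,X)$ near their limits, and its limiting covariance parameter is positive definite. The delta method and (b) give Condition~\ref{c:nuis}.

Write $m(U;\beta,\gamma)=\E_\epsilon\,\varphi(U,\Lambda^\top U+\Sigma^{1/2}\epsilon;\beta)$, with $\epsilon$ standard normal, and note that $\|U\|\ge1$. Let $\beta$ range over a ball containing $\cB$ and $\gamma$ over a small ball around $\bar\gamma$. There the integrand and its first derivatives in $(\beta,\gamma)$ are bounded by $C(\|U\|+\|\epsilon\|)^2$. Thus $m$ is continuously differentiable, and $m$ and its derivative are bounded by $C\|U\|^2$. Likewise, $\varphi$ and its derivative are bounded by $C(\|U\|^2+\|X\|^2)$. The assumed moments give Condition~\ref{c:smooth} at $\eta=\bar\eta$, with $L_0=C\|U\|^2$ and $L_1=C\bar\omega(\|U\|^2+\|X\|^2)$. \qed

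\begin{thebibliography}{99}

\bibitem[Acosta and Delgado(1994)]{ad}
E.~Acosta and C.~Delgado. Fr\'echet vs.\ Carath\'eodory. \emph{American Mathematical Monthly}, 101:332--338, 1994.

\bibitem[Aitchison and Silvey(1958)]{as}
J.~Aitchison and S.~D. Silvey. Maximum-likelihood estimation of parameters subject to restraints. \emph{Annals of Mathematical Statistics}, 29:813--828, 1958.

\bibitem[Bang and Robins(2005)]{br}
H.~Bang and J.~M. Robins. Doubly robust estimation in missing data and causal inference models. \emph{Biometrics}, 61:962--973, 2005.

\bibitem[Chen et~al.(2008)]{cht}
X.~Chen, H.~Hong, and A.~Tarozzi. Semiparametric efficiency in GMM models with auxiliary data. \emph{Annals of Statistics}, 36:808--843, 2008.

\bibitem[Hjort and Pollard(2011)]{hp}
N.~L. Hjort and D.~Pollard. Asymptotics for minimisers of convex processes. arXiv:1107.3806, 2011. First circulated in 1993.

\bibitem[Jennrich(1969)]{jennrich}
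R.~I. Jennrich. Asymptotic properties of non-linear least squares estimators. \emph{Annals of Mathematical Statistics}, 40:633--643, 1969.

\bibitem[Kuchibhotla(2018)]{kuch}
A.~K. Kuchibhotla. Deterministic inequalities for smooth M-estimators. arXiv:1809.05172, 2018.

\bibitem[Kuhn(1991)]{kuhn}
S.~Kuhn. The derivative \`a la Carath\'eodory. \emph{American Mathematical Monthly}, 98:40--44, 1991.

\bibitem[Liu et~al.(2023)]{liu}
M.~Liu, Y.~Zhang, K.~P. Liao, and T.~Cai. Augmented transfer regression learning with semi-non-parametric nuisance models. \emph{Journal of Machine Learning Research}, 24, 2023.

\bibitem[Newey and McFadden(1994)]{nm}
W.~K. Newey and D.~McFadden. Large sample estimation and hypothesis testing. In \emph{Handbook of Econometrics}, volume~4, pages 2111--2245. Elsevier, 1994.

\bibitem[Owen(1990)]{owen}
A.~Owen. Empirical likelihood ratio confidence regions. \emph{Annals of Statistics}, 18:90--120, 1990.

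\bibitem[Pollard(1985)]{pollard}
D.~Pollard. New ways to prove central limit theorems. \emph{Econometric Theory}, 1:295--313, 1985.

\bibitem[Robins et~al.(1994)]{rrz}
J.~M. Robins, A.~Rotnitzky, and L.~P. Zhao. Estimation of regression coefficients when some regressors are not always observed. \emph{Journal of the American Statistical Association}, 89:846--866, 1994.

\bibitem[van~der Vaart(1998)]{vdv}
A.~W. van~der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\bibitem[van~der Vaart and Wellner(1996)]{vw}
A.~W. van~der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\bibitem[Yuan and Jennrich(1998)]{yj}
K.-H. Yuan and R.~I. Jennrich. Asymptotics of estimating equations under natural conditions. \emph{Journal of Multivariate Analysis}, 65:245--260, 1998.

\bibitem[Zhao and Deng(2026)]{zd}
H.~Zhao and K.~Deng. Doubly robust target inference for generalized linear regression with completely missing covariates. arXiv:2609.24086, 2026.

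\bibitem[Zhao and Wang(2026a)]{zwa}
H.~Zhao and T.~Wang. Augmented transfer regression learning for completely missing covariates. arXiv:2605.04469, 2026.

\bibitem[Zhao and Wang(2026b)]{zwb}
H.~Zhao and T.~Wang. Doubly robust transfer learning under sub-group shift for cohort-level missing indicator covariates. \emph{Statistica Sinica}, 2026. doi:10.5705/ss.202025.0245.

\end{thebibliography}

\end{document}
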